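\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Jump regression on a stable subordinator:\\ minimax rates without a variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Vetter and Yu the jumps of a response $Y$ and a regressor $Z$ are linked by $\Delta Y_t=(\beta+\eta_t)\Delta Z_t$ with centred i.i.d.\ errors. If $Z$ is a driftless $\alpha$-stable subordinator, $Y$ has a Brownian part and $n$ equidistant increments over $[0,1]$ are observed, their estimator has an error of order $n^{-\alpha/4}$ for bounded $\eta$. We show that this order cannot be improved, but that it requires much less than a variance. Over $|\beta|\le1$ and $\E|\eta|^p\le 1$, $p>1$, the minimax error is of order
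\[
\max\Big\{n^{-\alpha/4},\ (\log n/n)^{\frac{\alpha(p-1)}{2(p-\alpha)}},\ n^{-\frac{p-1}{p}}\Big\}.
\]
The lower bound holds for a known constant volatility. A single nonlinear estimator attains it for all $p$, provided that drift and volatility obey a known bound and that the volatility is either independent of the jumps or H\"older, in all moments, of an order above $\alpha/4$. Thus $n^{-\alpha/4}$ is attainable exactly when $p>2-\alpha$ and $p\ge 4/(4-\alpha)$. For $p<2$ every estimator that is linear in $Y$ loses a power of $n$.
\end{abstract}

\noindent\textit{Keywords and Phrases:} Heavy tails, jump regression, minimax lower bound, random coefficients, stable process

\smallskip
\noindent\textit{AMS Subject Classification:} 62C20, 62G35, 62M09

\section{Introduction}

Jump regressions measure how strongly one process responds to the discontinuities of another, for instance how an asset responds to jumps of a market index. In Todorov and Bollerslev (2010) and Li, Todorov and Tauchen (2017) the response is a fixed multiple of the jump in the regressor. Vetter and Yu (2026) let the multiple vary from one jump to the next,
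\begin{equation}\label{model}
\Delta Y_t=(\beta+\eta_t)\Delta Z_t ,
\end{equation}
with bounded, centred i.i.d.\ errors $\eta_t$. They estimate $\beta$ by averaging the ratios of the increments of $Y$ and $Z$ over the intervals on which the increment of $Z$ exceeds a threshold.

On a finite horizon they take $Z$ to be an $\alpha$-stable subordinator. The best order in their Theorem 3.4 is $n^{-\alpha/4}$, and it has a simple reading. About $n^{\alpha/2}$ jumps of $Z$ are larger than the Brownian increments of $Y$, each of them reveals one slope $\beta+\eta_t$, and these slopes are averaged. This reading suggests that a finite variance is essential. Indeed, with only $p<2$ moments the mean of $N$ observations cannot be estimated better than to order $N^{-(p-1)/p}$; see Devroye et al.\ (2016).

We determine how far this result can be improved, both in the rate and in the assumption on $\eta$. The rate is optimal, but the reading just given is misleading. For $|\beta|\le1$ and $\E|\eta|^p\le1$ no estimator has an error of smaller order than
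\begin{equation}\label{rate}
r_n(p)=\max\Big\{n^{-\alpha/4},\ \Big(\frac{\log n}{n}\Big)^{\frac{\alpha(p-1)}{2(p-\alpha)}},\ n^{-\frac{p-1}{p}}\Big\},
\end{equation}
and under Condition \ref{cond} on the drift and the volatility one estimator attains $r_n(p)$ for every $p>1$. The order $n^{-\alpha/4}$ therefore persists for all
\[
p>p_*(\alpha)=\max\{2-\alpha,\ 4/(4-\alpha)\},
\]
and it is lost for $p<p_*(\alpha)$. The critical number of moments is always below two, and at $\alpha=3-\sqrt5$ it is as small as $\sqrt5-1\approx1.24$.

The reason is that large slopes are oversampled. A slope of size $M$ lifts a jump of $Z$ above the Brownian noise in $Y$ even if that jump is only of order $n^{-1/2}/M$. Up to logarithms, the effective sample size for such slopes is $\min\{n,n^{\alpha/2}M^\alpha\}$. Exploiting this requires a nonlinear use of $Y$. We prove that for $p<2$ all linear estimators, among them every weighted version of the estimator of Vetter and Yu, lose a power of $n$. So does an oracle that is given the exact slopes at the jumps larger than $n^{-1/2}$ in place of $Y$.

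We are not aware of earlier lower bounds in the model (\ref{model}). For ordinary means and for regression with additive errors the exponent $(p-1)/p$ is known to be sharp; see Cherapanamjeri et al.\ (2020) and Tajdini et al.\ (2026). Random coefficient regression is treated by Beran and Hall (1992) and by Holzmann and Meister (2020). The latter show how the tail of the design governs the rate for the coefficient density, whereas here it is the abundance of small regressors that helps. Logarithmic factors caused by jumps hidden in Brownian noise occur in A\"it-Sahalia and Jacod (2012) and Jacod and Rei\ss{} (2014), and one of our lower bounds uses the chi-square method for sparse Gaussian mixtures of Ingster (1997). Our estimator borrows the telescoping sum of multilevel Monte Carlo (Giles, 2008). The identity that makes the telescoping exact is a form of the harness property of L\'evy processes (Mansuy and Yor, 2005).

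Section \ref{sec:set} describes the model and Section \ref{sec:res} contains the lower and upper bounds. Section \ref{sec:num} compares the exponents in a few cases, and Section \ref{sec:proof} contains the proofs.

\section{Setting}\label{sec:set}

Let $(\Omega,\mathscr F,(\mathscr F_t),\P)$ carry an $(\mathscr F_t)$-Brownian motion $W$ and an $(\mathscr F_t)$-Poisson random measure $\mu$ with atoms $(s,\Delta Z_s,B_s)$ and intensity $ds\,\nu(dz)\,F(db)$. Here $\nu$ is the measure on $(0,\infty)$ with tail
\[
\bar\nu(z)=\nu((z,\infty))=\frac{c\,z^{-\alpha}}{\Gamma(1-\alpha)},\qquad 0<\alpha<1,\quad c>0 .
\]
The slope distribution $F$ has mean $\beta$. We write $B=\beta+\eta$ for a generic slope and put
\[
Z_t=\sum_{s\le t}\Delta Z_s,\qquad V_t=\sum_{s\le t}B_s\Delta Z_s,\qquad
Y_t=\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s+V_t .
\]
Then $\E e^{-\theta Z_t}=\exp(-ct\theta^\alpha)$, and $V$ converges absolutely because $\E[\sum_{s\le t}|B_s|\Delta Z_s\mid Z]=Z_t\,\E|B|$. The data are the increments $\Delta_i^nY=Y_{i/n}-Y_{(i-1)/n}$ and $\Delta_i^nZ$, $1\le i\le n$. For convenience $n$ is even.

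\begin{condition}\label{cond}
The processes $a$ and $\sigma$ are adapted, c\`adl\`ag and bounded in absolute value by a known constant $\Lambda$. In addition, one of the following holds.
\begin{itemize}
\item[(a)] $(\sigma,W)$ is independent of $\mu$.
\item[(b)] For some $H>\alpha/4$ we have $\E|\sigma_t-\sigma_s|^r\le C_r|t-s|^{Hr}$ for all $r\ge2$ and $s,t\in[0,1]$.
\end{itemize}
\end{condition}

We fix $\alpha,c,\Lambda,H$ and $(C_r)$. For $p>1$ let $\mathcal P_p$ be the class of models that satisfy Condition \ref{cond} and
\[
|\beta|\le1,\qquad \E|\eta|^p\le1 .
\]
We also fix $\sigma_0\in(0,\Lambda]$, and let $\mathcal P_p^0\subset\mathcal P_p$ consist of the models with $a\equiv0$, $\sigma\equiv\sigma_0$ and $F$ of bounded support.

\begin{remark}
All lower bounds are proved over $\mathcal P_p^0$. Each member of this class satisfies the finite horizon assumptions of Vetter and Yu (2026), although the bound on $\eta$ is not uniform over the class. The upper bound is proved over $\mathcal P_p$, which for $p<2$ contains errors of infinite variance.
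\end{remark}

\section{Main results}\label{sec:res}

Comparing the three terms in (\ref{rate}) gives, for large $n$,
\[
r_n(p)=\begin{cases}
n^{-\alpha/4}, & p>2-\alpha\ \text{ and }\ p\ge\frac4{4-\alpha},\\[3pt]
(\log n/n)^{\frac{\alpha(p-1)}{2(p-\alpha)}}, & \frac{2\alpha}{2-\alpha}\le p\le 2-\alpha,\\[3pt]
n^{-\frac{p-1}p}, & p<\min\big\{\frac{2\alpha}{2-\alpha},\frac4{4-\alpha}\big\}.
\end{cases}
\]
The last regime occurs only for $\alpha>2/3$. There the problem is as easy as if $n$ slopes were observed directly.

\subsection{The lower bounds}

\begin{theorem}\label{thmlow}
For each $p>1$ there is a $d>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\beta_n}\ \sup_{\P\in\mathcal P_p^0}\P\big(|\tilde\beta_n-\beta|\ge d\,r_n(p)\big)\ge\frac14 ,
\]
where the infimum is over all estimators based on the data.
\end{theorem}

Two natural classes of procedures obey larger bounds.

\begin{theorem}\label{thmlin}
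Let $1<p<2$. There is a $d>0$ such that the following holds for all large $n$.
\begin{itemize}
\item[(i)] If $\tilde\beta_n=h_0+\sum_{i=1}^nh_i\Delta_i^nY$, where the $h_i$ are measurable functions of the path of $Z$, then
\[
\sup_{\P\in\mathcal P_p^0}\P\big(|\tilde\beta_n-\beta|\ge d\,\ell_n\big)\ge\frac1{10},\qquad
\ell_n=n^{-\frac{\alpha(p-1)}{(2+\alpha)p-2\alpha}} .
\]
\item[(ii)] If $\tilde\beta_n$ is a function of the path of $Z$ and of the exact slopes $B_s$ at the times $s\le1$ with $\Delta Z_s>n^{-1/2}$, then the same holds with $n^{-\alpha(p-1)/(2p)}$ in place of $\ell_n$.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] The term $n^{-\alpha/4}$ in Theorem \ref{thmlow} is obtained with one fixed, bounded error distribution, which may be known. So the order that Vetter and Yu reach with the threshold $n^{-1/2}$ is optimal under their own assumptions.
\item[(ii)] Both exponents in Theorem \ref{thmlin} are strictly smaller than each of the three exponents in (\ref{rate}). Part (i) covers the estimator of Vetter and Yu with any threshold and any weights depending on $Z$.
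\item[(iii)] Their Remark 3.9 uses the best linear unbiased estimator based on the exact jumps as a benchmark. It concerns finite activity, bounded errors and a growing horizon, and it is not contradicted. Theorem \ref{thmlin} shows that such benchmarks do not carry over to the present setting.
\end{itemize}
\end{remark}

\subsection{The upper bound}

Group the increments into consecutive pairs $\{2k-1,2k\}$, and let $i'$ denote the partner of $i$. For integers $j$ put
\[
\theta_j=2^j\sqrt n,\qquad t_j=c\,\theta_j^\alpha/n,\qquad x_{ij}=\theta_j\Delta_i^nZ,\qquad y_{ij}=\theta_j\Delta_i^nY ,
\]
and define the weights
\[
\lambda_{ij}=\exp(t_j-x_{ij}),\qquad w_{ij}=\frac{x_{ij}-\alpha t_j}{\alpha(1-\alpha)t_j}\,\lambda_{ij}.
\]
Let $J$ be the largest integer with $t_J\le1$. It is of order $\log n$, and we take $n$ so large that $J\ge2$. With $M_j=64\Lambda\,2^j\sqrt{j+1}$ for $j\ge0$, set
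\[
\tau_{-1}(y)=0,\qquad \tau_j(y)=\max\{-M_j,\min\{y,M_j\}\}\quad(0\le j<J),\qquad \tau_J(y)=y,
\]
and let $\rho_j(y,\tilde y)=\tau_j(y)+\tau_j(\tilde y)-\tau_j(y+\tilde y)$. Note that $\rho_{-1}=\rho_J=0$. The estimator is
\begin{equation}\label{est}
\hat\beta_n=\frac1n\sum_{i=1}^n\sum_{j=0}^Jw_{ij}G_{ij},
\end{equation}
where
\begin{equation}\label{defG}
G_{ij}=(\tau_j-\tau_{j-1})(y_{ij})+\lambda_{i',j-1}\,\rho_{j-1}(y_{ij},y_{i',j-1})-\lambda_{i',j+1}\,\rho_j(y_{ij},y_{i',j+1}).
\end{equation}

\begin{remark}
Level $j$ uses the jumps of $Z$ of size about $1/\theta_j$, of which there are about $nt_j$, to measure the contribution of slopes of size about $M_j$. The first term in (\ref{defG}) alone does not telescope in expectation, because the Brownian noise and the superposition of jumps distort different levels differently. The other two terms use the neighbouring increment to cancel this distortion, without an estimate of $\sigma$.
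\end{remark}

The cancellation rests on the following identity, in which $v_{ij}=\theta_j\Delta_i^nV$.

\begin{lemma}\label{lemid}
We have $\E\lambda_{ij}=1$, $\E w_{ij}=0$ and $\E[w_{ij}v_{ij}]=\beta$. Moreover, for all integers $j,l$ and all bounded measurable $g$,
\begin{equation}\label{harness}
\E\big[w_{ij}\lambda_{i'l}\,g(v_{ij}+v_{i'l})\big]=\E\big[\lambda_{ij}w_{i'l}\,g(v_{ij}+v_{i'l})\big].
\end{equation}
\end{lemma}

\begin{theorem}\label{thmup}
\begin{itemize}
\item[(i)] If $(a,\sigma,W)$ is independent of $\mu$, then $\E\hat\beta_n=\beta$.
\item[(ii)] For every $p>1$,
\[
\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_{\P\in\mathcal P_p}\P\big(|\hat\beta_n-\beta|>L\,r_n(p)\big)=0 .
\]
\item[(iii)] Part (ii) remains true if $(\alpha,c)$ is replaced throughout (\ref{est}) by an estimator based on the increments of $Z$ that satisfies $\P(|\hat\alpha-\alpha|+|\hat c-c|>n^{-1/3})\to0$. Such estimators exist.
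\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] By Theorems \ref{thmlow} and \ref{thmup}, $r_n(p)$ is the exact minimax order over both $\mathcal P_p^0$ and $\mathcal P_p$, including the logarithm. The estimator does not use $p$, and in the version (iii) it uses only $\Lambda$.
\item[(ii)] The upper bound relies on the exact stability of $Z$. It does not cover a volatility that depends on the jumps and is only H\"older of order $H\le\alpha/4$, a case that Vetter and Yu allow for bounded errors. We make no claim about optimal constants or limit distributions, and the factor $64$ is chosen only for the proof.
\end{itemize}
\end{remark}

\section{Numerical comparison}\label{sec:num}

The following table lists exponents $\kappa$ of the orders $n^{-\kappa}$, ignoring logarithms. They are evaluated from the theorems and are not simulation results. The last two columns are the limits imposed by Theorem \ref{thmlin}.

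\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\alpha$ & $p_*(\alpha)$ & $p$ & minimax & linear & oracle\\
\hline
0.3 & 1.70 & 1.8 & 0.075 & 0.068 & 0.067\\
0.7 & 1.30 & 1.4 & 0.175 & 0.118 & 0.100\\
0.7 & 1.30 & 1.2 & 0.140 & 0.076 & 0.058\\
0.9 & 1.29 & 1.3 & 0.225 & 0.137 & 0.104\\
0.9 & 1.29 & 1.2 & 0.167 & 0.107 & 0.075\\
\hline
\end{tabular}
\end{center}

In the first, second and fourth rows the minimax exponent equals $\alpha/4$, its value for bounded errors. The third and fifth rows belong to the two slower regimes.

\section{Proofs}\label{sec:proof}

The letter $C$ denotes constants that depend only on $p$, $\sigma_0$ and the quantities fixed in Section \ref{sec:set}. We write $S$ for a positive variable with $\E e^{-uS}=\exp(-u^\alpha)$, and
\[
M_*=(n/\log n)^{\frac{\alpha}{2(p-\alpha)}},
\]
so that the middle term in (\ref{rate}) equals $M_*^{1-p}$. Let $Z^K_t$ be the sum of the jumps of $Z$ up to time $t$ that are at most $K$. Then
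\begin{equation}\label{small}
\E\sum_{i=1}^n(\Delta_i^nZ^K)^2=\int_0^Kz^2\nu(dz)+\frac1n\Big(\int_0^Kz\,\nu(dz)\Big)^2\le CK^{2-\alpha}\Big(1+\frac{K^{-\alpha}}n\Big).
\end{equation}

\subsection{Proof of Theorem \ref{thmlow}}

Suppose that the data distributions of two models have total variation distance at most $1/2$. Then, in one of the two, any estimator errs by at least half the difference of the two values of $\beta$ with probability at least $1/4$ (Tsybakov, 2009, Chapter 2). We construct such a pair in $\mathcal P_p^0$ for each term of (\ref{rate}).

Below, $\varepsilon_0\in(0,2^{-p}]$ is a small constant, and we put
\[
F_{\varepsilon,M}=(1-\varepsilon)\delta_0+\varepsilon\delta_M .
\]
This law has mean $\varepsilon M$, and it is admissible if $\varepsilon M^p\le2^{-p}$. Under $F_{\varepsilon,M}$ we have $V=MR$, where the subordinator $R$ keeps each jump of $Z$ independently with probability $\varepsilon$.

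\medskip
\textit{Step 1: The term $n^{-\alpha/4}$.} Let $\eta$ have the density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. We compare $\beta=0$ with $\beta=b_n=\varepsilon_0n^{-\alpha/4}$. With $K=n^{-1/2}$, the data are a function of
\begin{itemize}
\item the path of $Z$ and the errors $\eta_s$ at the jumps of size at most $K$,
\item the slopes $B_s$ at the larger jumps and the variables $\sigma_0\Delta_i^nW+\beta\Delta_i^nZ^K$.
\end{itemize}
The first group has the same law in both models. Given the first group, the variables in the second are independent. Since $\sqrt f$ is Lipschitz with compact support, each slope contributes at most $Cb_n^2$ to the squared Hellinger distance. Each normal variable contributes at most $Cnb_n^2(\Delta_i^nZ^K)^2$. By (\ref{small}), the total is at most
\[
Cb_n^2\big(\bar\nu(K)+nK^{2-\alpha}\big)\le C\varepsilon_0^2 .
\]
For small $\varepsilon_0$ the total variation distance is therefore below $1/2$.

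\medskip
\textit{Step 2: The term $M_*^{1-p}$.} We compare $\delta_0$ with $F_{\varepsilon,M_*}$, where $\varepsilon=\varepsilon_0M_*^{-p}$. The means differ by $\varepsilon_0M_*^{1-p}$. Put
\[
K=\frac{\sigma_0}{M_*}\sqrt{\frac{\alpha\log n}{4n}},\qquad\text{so that}\qquad \varepsilon K^{-\alpha}=C\varepsilon_0,\qquad \frac{nM_*^2K^2}{\sigma_0^2}=\frac\alpha4\log n .
\]
In the second model we replace $\Delta_i^nR$ by $\bar R_i=\Delta_i^nR\,\one\{\Delta_i^nR\le K\}$ in the increments of $Y$. This changes the data with probability at most
\[
\P(R_1>K)\le\varepsilon\bar\nu(K)+\frac\varepsilon K\int_0^Kz\,\nu(dz)\le C\varepsilon_0 .
\]

Given the path of $Z$, the modified increments are independent mixtures of the laws $N(M_*\bar R_i,\sigma_0^2/n)$. In the first model the increments are $N(0,\sigma_0^2/n)$. Let $\bar R_i^\dagger$ be a conditionally independent copy of $\bar R_i$. The conditional chi-square divergence of the $i$th increment is
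\[
\E\Big[\exp\Big(\frac{nM_*^2}{\sigma_0^2}\bar R_i\bar R_i^\dagger\Big)\,\Big|\,Z\Big]-1\le n^{\alpha/4}\,\frac{nM_*^2}{\sigma_0^2}\,\E[\bar R_i\mid Z]^2,
\]
where we used $e^x-1\le xe^x$ and $0\le\bar R_i\le K$. Only jumps of size at most $K$ contribute to $\bar R_i$, so $\E[\bar R_i\mid Z]\le\varepsilon\Delta_i^nZ^K$.

The Kullback--Leibler divergence is additive over independent coordinates and is bounded by the chi-square divergence. By (\ref{small}), the divergence of the modified model from the first one is thus at most
\[
Cn^{\alpha/4}\log n\ \varepsilon^2K^{-\alpha}\Big(1+\frac{K^{-\alpha}}n\Big)\le Cn^{\alpha/4}\log n\,\Big(\varepsilon+\frac1n\Big).
\]
This tends to zero because $\varepsilon\le(\log n/n)^{\alpha/2}$. By Pinsker's inequality, the two original models are at distance at most $C\varepsilon_0+o(1)$.

\medskip
\textit{Step 3: The term $n^{-(p-1)/p}$.} Let $\varepsilon=\varepsilon_0/n$ and $M=n^{1/p}/4$. We compare $F_{\varepsilon,M}$ with $F_{2^{-\alpha}\varepsilon,\,2M}$. Both are admissible, and their means differ by $(2^{1-\alpha}-1)\varepsilon M$, a positive multiple of $n^{-(p-1)/p}$.

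Let $S,S',S''$ be i.i.d. We split the jumps according to their slopes and use self-similarity. In the two models, $(n/c)^{1/\alpha}(\Delta_i^nZ,\Delta_i^nV)$ is then distributed as
\begin{gather*}
\Big((1-\varepsilon)^{1/\alpha}S+\varepsilon^{1/\alpha}S',\ M\varepsilon^{1/\alpha}S'\Big)\qquad\text{and}\\
\Big((1-\varepsilon)^{1/\alpha}S+\tfrac12\varepsilon^{1/\alpha}S'+\big((1-2^{-\alpha})\varepsilon\big)^{1/\alpha}S'',\ M\varepsilon^{1/\alpha}S'\Big),
\end{gather*}
respectively. The second coordinates agree. Given $(S',S'')$, the first coordinates differ by a shift of size at most $\varepsilon^{1/\alpha}(S'+S'')$.

The density of $S$ is bounded, and it is unimodal because every self-decomposable law is (Yamazato, 1978). Hence the total variation distance between $S$ and $S+u$ is at most $C\min\{1,|u|\}$. The distance between the two laws above is therefore at most
\[
C\,\E\min\{1,\varepsilon^{1/\alpha}S\}\le C\,\E\big[1-\exp(-\varepsilon^{1/\alpha}S)\big]\le C\varepsilon .
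\]
For $n$ increments it is at most $Cn\varepsilon=C\varepsilon_0$, and adding the independent Brownian increments cannot increase it. \qed

\subsection{Proof of Theorem \ref{thmlin}}

For (i), put $N=n^{\alpha p/((2+\alpha)p-2\alpha)}\le n$ and $K=N^{-1/\alpha}$. Then
\[
\ell_n=N^{1/p-1}\qquad\text{and}\qquad \ell_n\sqrt n\,K\sqrt N=1 .
\]
We compare $\delta_0$ with $F_{\varepsilon,M}$, where $\varepsilon=\varepsilon_0/N$ and $M=N^{1/p}/2$. The second mean is $\beta_1=\varepsilon_0\ell_n/2$. Choose $\varepsilon_0$ so small that $\varepsilon\bar\nu(K)\le1/10$. If both models are realised with the same $Z$ and $W$, the two values of the estimator satisfy
\[
\tilde\beta^{(1)}=\tilde\beta^{(0)}+M\sum_{i=1}^nh_i\Delta_i^nR .
\]

We may assume $\P(|\tilde\beta^{(0)}|\ge d\ell_n)<1/10$, as otherwise there is nothing to prove. Given $Z$, the variable $\tilde\beta^{(0)}$ is normal with standard deviation $s=\sigma_0(n^{-1}\sum_{i\ge1}h_i^2)^{1/2}$. On $\{s>2d\ell_n\}$ we have $\P(|\tilde\beta^{(0)}|<d\ell_n\mid Z)\le(2\pi)^{-1/2}<2/5$. It follows that $\P(s>2d\ell_n)\le1/6$.

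Let $R^K$ consist of the jumps of $R$ that are at most $K$. Then $\P(R\ne R^K\text{ on }[0,1])\le1/10$ and $\E[\Delta_i^nR^K\mid Z]=\varepsilon\Delta_i^nZ^K$. The Cauchy--Schwarz inequality and (\ref{small}) give
\[
\E\Big[\one\{s\le2d\ell_n\}\,M\sum_{i=1}^n|h_i|\Delta_i^nR^K\Big]\le C\beta_1\,d\ell_n\sqrt n\,K\sqrt N=Cd\beta_1 .
\]
Choose $d\le\varepsilon_0/6$ with $3Cd\le1/10$. Then $d\ell_n\le\beta_1/3$, and by Markov's inequality the variable in the last expectation exceeds $\beta_1/3$ with probability at most $1/10$. With probability at least $1-3/10-1/6>1/2$ we thus have $|\tilde\beta^{(1)}|\le2\beta_1/3$, and hence $|\tilde\beta^{(1)}-\beta_1|\ge d\ell_n$.

For (ii), compare $\delta_0$ with $F_{\varepsilon,M}$ for $\varepsilon=\varepsilon_0n^{-\alpha/2}$ and $M=n^{\alpha/(2p)}/2$. The revealed slopes agree except on an event of probability at most $\varepsilon\bar\nu(n^{-1/2})\le C\varepsilon_0$. The means differ by $\varepsilon_0n^{-\alpha(p-1)/(2p)}/2$, so the two-point bound applies. \qed

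\subsection{Proof of Lemma \ref{lemid}}

The scaling property of $\nu$ gives, for $u>0$ and $\xi\in\mathbb R$,
\[
\E e^{-ux_{ij}+\mathrm i\xi v_{ij}}=e^{-t_j\Psi(u,\xi)},\qquad
\Psi(u,\xi)=\frac1c\iint\big(1-e^{-uz+\mathrm i\xi bz}\big)\nu(dz)F(db),
\]
and $\Psi(u,0)=u^\alpha$. Put
\[
\psi(\xi)=\Psi(1,\xi)-1,\qquad \chi(\xi)=\frac{\partial_u\Psi(1,\xi)-\alpha}{\alpha(1-\alpha)} .
\]
Neither function depends on $j$, and both vanish at zero. Evaluating the transform and its derivative at $u=1$ yields
\[
\E\big[\lambda_{ij}e^{\mathrm i\xi v_{ij}}\big]=e^{-t_j\psi(\xi)},\qquad
\E\big[w_{ij}e^{\mathrm i\xi v_{ij}}\big]=\chi(\xi)e^{-t_j\psi(\xi)} .
\]
The case $\xi=0$ gives the first two claims. The second derivative in $u$ gives $\E[\lambda_{ij}x_{ij}^2]=\alpha^2t_j^2+\alpha(1-\alpha)t_j$, so that $\E[w_{ij}x_{ij}]=1$. The third claim follows from $\E[v_{ij}\mid Z]=\beta x_{ij}$.

Finally, the increments $i$ and $i'$ of $(Z,V)$ are independent. For $g(v)=e^{\mathrm i\xi v}$, both sides of (\ref{harness}) therefore equal $\chi(\xi)e^{-(t_j+t_l)\psi(\xi)}$. Finite signed measures with the same Fourier transform coincide, which proves (\ref{harness}). \qed

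\subsection{Proof of Theorem \ref{thmup}}

We may assume $p<2$. Indeed, if $p\ge2$ and $p_*(\alpha)<\tilde p<2$, then $\mathcal P_p\subset\mathcal P_{\tilde p}$ and $r_n(\tilde p)=n^{-\alpha/4}\le r_n(p)$ for large $n$. With a view to (iii), we let $J$ be any deterministic integer with $1/4\le t_J\le2$.

Write $\Delta_i^nY=\Delta_i^nV+U_i+D_i$, where
\[
U_i=\int_{(i-1)/n}^{i/n}\sigma_s\,dW_s\ \text{ in case (a)},\qquad
U_i=\sigma_{(2k-2)/n}\,\Delta_i^nW\ \text{ in case (b)},
\]
for $i\in\{2k-1,2k\}$. In both cases the exponential martingale inequality gives
\begin{equation}\label{subg}
\P(\sqrt n|U_i|>u)\le2\exp\big(-u^2/(2\Lambda^2)\big).
\end{equation}
Let $\mathscr G_k$ be generated by the $U_i$ with $i\le\min\{2k+2,n\}$ and the $(\Delta_i^nZ,\Delta_i^nV)$ with $i\le2k$. The increments of $(Z,V)$ in the $k$th pair are independent of $\mathscr G_{k-1}$. In case (a) this is immediate. In case (b) it holds because $\mathscr F_s$, the increments of $W$ after $s$ and the atoms of $\mu$ after $s$ are mutually independent (Ikeda and Watanabe, 1989, Theorem II.6.3).

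Let $G_{ij}^\circ$ and $\hat\beta_n^\circ$ be defined with $y_{ij}^\circ=v_{ij}+\theta_jU_i$ in place of $y_{ij}$. We use the envelope
\[
m_{ij}=(1+x_{ij}/t_j)e^{-x_{ij}},\qquad |w_{ij}|\le Cm_{ij}\quad(0\le j\le J),
\]
and the function $\omega(x)=\min\{x,1/x\}^\alpha$. Since $x_{ij}=2^jx_{i0}$, we have $\sum_j\omega(x_{ij})\le C$. Let $\phi(u)=u^2$ for $|u|\le1$ and $\phi(u)=2|u|-1$ otherwise. For $j\ge1$ put
\begin{align*}
q_j&=\E\,\phi(B/M_j)+e^{-2j},\\
I_{ij}&=\one\{|y_{ij}^\circ|>M_{j-1}/4\}+e^{-x_{i',j-1}}\,\one\{|y^\circ_{i',j+1}|>M_{j-1}/4\}.
\end{align*}
The required moment bounds are collected in the next lemma, which is proved at the end.

\begin{lemma}\label{lemaux}
Uniformly over $\mathcal P_p$, $1<p<2$, the following hold.
\begin{itemize}
\item[(i)] $\sum_{j\ge1}M_j^pq_j\le C$.
\item[(ii)] $\E[I_{ij}\mid x_{ij}]\le C(1+x_{ij})^2q_j$ for $1\le j\le J$.
\item[(iii)] $\E[m_{ij}(1+x_{ij})^2]\le C$ and $\E[m_{ij}^2(1+x_{ij})^2/\omega(x_{ij})]\le C/t_j$ for $0\le j\le J$.
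\end{itemize}
\end{lemma}

\textit{Step 1: The levels telescope.} Let $i\in\{2k-1,2k\}$, and write $\E_k$ for expectation given $\mathscr G_{k-1}$. Under $\E_k$ the variables $U_i$ and $U_{i'}$ are constants. Define
\[
T_{ij}=\E_k\big[w_{ij}\lambda_{i',j+1}\,\tau_j(y_{ij}^\circ+y^\circ_{i',j+1})\big],\qquad -1\le j\le J .
\]
Independence of the two increments, together with $\E\lambda_{i'l}=1$ and $\E w_{ij}=0$, gives
\[
\E_k\big[w_{ij}\lambda_{i',j+1}\rho_j(y^\circ_{ij},y^\circ_{i',j+1})\big]=\E_k\big[w_{ij}\tau_j(y_{ij}^\circ)\big]-T_{ij}.
\]
The function $\tau_{j-1}$ is bounded, so the same argument and (\ref{harness}) give
\begin{align*}
\E_k\big[w_{ij}\lambda_{i',j-1}\rho_{j-1}(y^\circ_{ij},y^\circ_{i',j-1})\big]
&=\E_k\big[w_{ij}\tau_{j-1}(y_{ij}^\circ)\big]-\E_k\big[w_{ij}\lambda_{i',j-1}\tau_{j-1}(y^\circ_{ij}+y^\circ_{i',j-1})\big]\\
&=\E_k\big[w_{ij}\tau_{j-1}(y_{ij}^\circ)\big]-T_{i',j-1}.
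\end{align*}
Hence $\E_k[w_{ij}G_{ij}^\circ]=T_{ij}-T_{i',j-1}$. Now $T_{i,-1}=0$, and $T_{iJ}=\E_k[w_{iJ}y_{iJ}^\circ]=\beta$ by Lemma \ref{lemid}. Summing over the pair and over the levels yields
\begin{equation}\label{tele}
\sum_{i\in\{2k-1,2k\}}\ \sum_{j=0}^J\E_k\big[w_{ij}G_{ij}^\circ\big]=2\beta .
\end{equation}
This computation is valid for arbitrary constants in place of $U_i$ and $U_{i'}$. Under the assumption of (i) we may condition on $(a,\sigma,W)$ and use $U_i+D_i$, which proves (i).

\medskip
\textit{Step 2: Bounds for each level.} Let $\bar G_{ij}^\circ$ be the sum of the absolute values of the three terms of $G_{ij}^\circ$. For $1\le j\le J$, all three vanish if $|y_{ij}^\circ|$ and $|y^\circ_{i',j+1}|$ are at most $M_{j-1}/2$. Here we use $|y^\circ_{i',j-1}|\le|y^\circ_{i',j+1}|$. We also have $\lambda_{i',j\pm1}\le Ce^{-x_{i',j-1}}$, and $|\rho_l|\le3M_l$ for $0\le l<J$. Consequently
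\begin{gather*}
\bar G_{i0}^\circ\le C,\qquad \bar G_{ij}^\circ\le CM_jI_{ij}\quad(1\le j<J),\\
\bar G_{iJ}^\circ\le|v_{iJ}|+(\theta_J|U_i|-M_{J-1})_++CM_JI_{iJ}.
\end{gather*}
Since $I_{ij}\le2$, Lemma \ref{lemaux} gives, for $1\le j<J$,
\begin{equation}\label{lev}
\E\big[m_{ij}\bar G_{ij}^\circ\big]\le CM_jq_j,\qquad
\E\big[(m_{ij}\bar G_{ij}^\circ)^2/\omega(x_{ij})\big]\le CM_j^2q_j/t_j .
\end{equation}
For $j=0$ the two expectations are at most $C$ and $C/t_0$.

At the top level, $m_{iJ}(1+x_{iJ})^2\le C$ because $t_J\ge1/4$. Jensen's inequality gives $\E[|v_{iJ}|^p\mid Z]\le x_{iJ}^p\E|B|^p$. By (\ref{subg}) and the Cauchy--Schwarz inequality,
\[
\E(\theta_J|U_i|-M_{J-1})_+^p\le C2^{Jp}\,\P\big(\sqrt n|U_i|>32\Lambda\sqrt J\big)^{1/2}\le C .
\]
Together with $M_J^pq_J\le C$ this shows
\begin{equation}\label{top}
\E\big[(m_{iJ}\bar G_{iJ}^\circ)^p\big]\le C .
\end{equation}

\medskip
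\textit{Step 3: The error of $\hat\beta_n^\circ$.} Divide the levels into
\[
\mathcal J_1=\{0\le j<J:M_j\le M_*\},\qquad \mathcal J_2=\{0\le j<J:M_j>M_*\},\qquad \mathcal J_3=\{J\}.
\]
For large $n$ we have $0\in\mathcal J_1$. By (\ref{tele}), $\hat\beta_n^\circ-\beta=A_1+A_2+A_3$, where
\[
A_l=\frac1n\sum_{k=1}^{n/2}\ \sum_{i\in\{2k-1,2k\}}\ \sum_{j\in\mathcal J_l}\big(w_{ij}G_{ij}^\circ-\E_k[w_{ij}G_{ij}^\circ]\big).
\]
Each $A_l$ is a sum over $k$ of $(\mathscr G_k)$-martingale differences.

For $A_1$, the Cauchy--Schwarz inequality and $\sum_j\omega(x_{ij})\le C$ give
\[
\Big(\sum_{j\in\mathcal J_1}w_{ij}G_{ij}^\circ\Big)^2\le C\sum_{j\in\mathcal J_1}\frac{(m_{ij}\bar G^\circ_{ij})^2}{\omega(x_{ij})} .
\]
We use (\ref{lev}), Lemma \ref{lemaux}(i) and the identity $nt_j=c\,2^{j\alpha}n^{\alpha/2}$ to obtain
\[
\E A_1^2\le Cn^{-\alpha/2}\max_{j\in\mathcal J_1}M_j^{2-p}2^{-j\alpha}\le Cn^{-\alpha/2}\max_{j\in\mathcal J_1}M_j^{2-p-\alpha}(j+1)^{\alpha/2}.
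\]
If $p>2-\alpha$, the last maximum is bounded. If $p\le2-\alpha$, it is at most $CM_*^{2-p-\alpha}(\log n)^{\alpha/2}$, and $(\log n/n)^{\alpha/2}=M_*^{\alpha-p}$. In both cases
\[
\E A_1^2\le C\big(n^{-\alpha/2}+M_*^{2-2p}\big).
\]

For $A_2$, the first bound in (\ref{lev}) gives
\[
\E|A_2|\le C\sum_{j\in\mathcal J_2}M_jq_j\le CM_*^{1-p}\sum_{j\ge1}M_j^pq_j\le CM_*^{1-p}.
\]

For $A_3$ we use the inequality $\E|\sum_kX_k|^p\le2\sum_k\E|X_k|^p$, which holds for martingale differences and $1\le p\le2$ (von Bahr and Esseen, 1965). With (\ref{top}) it gives $\E|A_3|^p\le Cn^{1-p}$. Altogether,
\begin{equation}\label{ideal}
\E|\hat\beta_n^\circ-\beta|\le C\,r_n(p).
\end{equation}

\medskip
\textit{Step 4: The remainder $D_i$.} In case (a) we have $\sqrt n|D_i|\le\Lambda n^{-1/2}$. In case (b) the Burkholder--Davis--Gundy inequality gives $\E|\sqrt nD_i|^r\le C_r'\,n^{-r\min\{H,1/2\}}$ for all $r\ge2$. Since $H>\alpha/4$, a union bound with large $r$ shows that
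\[
\Omega_n=\Big\{\max_i\sqrt n|D_i|\le n^{-\alpha/4}\Big\}
\]
has probability tending to one, uniformly over $\mathcal P_p$.

On $\Omega_n$ we have $|y_{ij}-y_{ij}^\circ|\le2^jn^{-\alpha/4}$. For large $n$, moreover, $2^{j+1}n^{-\alpha/4}\le M_{j-1}/4$ for all $j\ge1$. The functions $\tau_j-\tau_{j-1}$, $\rho_{j-1}$ and $\rho_j$ are uniformly Lipschitz. For $j\ge1$ they vanish when their arguments lie in $[-M_{j-1}/2,M_{j-1}/2]$. Replacing $y^\circ$ by $y$ therefore changes each of the three terms in (\ref{defG}) by at most $C2^jn^{-\alpha/4}I_{ij}$ if $j\ge1$, and by at most $Cn^{-\alpha/4}$ if $j=0$. Lemma \ref{lemaux} yields
\[
\E\big[|\hat\beta_n-\hat\beta_n^\circ|\one_{\Omega_n}\big]\le Cn^{-\alpha/4}\Big(1+\sum_{j\ge1}2^jq_j\Big)\le Cn^{-\alpha/4}.
\]
With (\ref{ideal}) and Markov's inequality this proves (ii).

Let $\bar G_{ij}$ be the sum of the absolute values of the three terms in (\ref{defG}). The same bounds, combined with (\ref{lev}) and (\ref{top}), show that
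\begin{equation}\label{abs}
\E\Big[\one_{\Omega_n}\frac1n\sum_{i=1}^n\sum_{j=0}^Jm_{ij}\bar G_{ij}\Big]\le C .
\end{equation}

\medskip
\textit{Step 5: Unknown $\alpha$ and $c$.} We work on the event $|\hat\alpha-\alpha|+|\hat c-c|\le n^{-1/3}$ and put $\kappa_n=n^{-1/3}\log n$. The estimated top level satisfies $\hat J\le C\log n$. Uniformly in $-1\le j\le\hat J+1$,
\[
\hat t_j/t_j=(\hat c/c)\,\theta_j^{\hat\alpha-\alpha}=1+O(\kappa_n).
\]
Since $\hat t_{\hat J}\in(1/2,1]$, we have $t_{\hat J}\in[1/4,2]$ for large $n$. So $\hat J$ is one of at most $1+3/\alpha$ deterministic integers $J$, and Steps 1--4 apply to each of them.

The quantities $\theta_j$ and $M_j$ do not involve $(\alpha,c)$. The weights satisfy $|\hat w_{ij}-w_{ij}|\le C\kappa_nm_{ij}$ and $|\hat\lambda_{ij}-\lambda_{ij}|\le C\kappa_n\lambda_{ij}$. On $\{\hat J=J\}$, the plug-in estimator thus differs from (\ref{est}) by at most $C\kappa_nn^{-1}\sum_{i,j}m_{ij}\bar G_{ij}$. As $\kappa_n=o(n^{-\alpha/4})$, the claim follows from (\ref{abs}) and a union bound over $J$.

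It remains to exhibit $(\hat\alpha,\hat c)$. The variables $\log\Delta_i^nZ$ are i.i.d.\ copies of $\alpha^{-1}\log(c/n)+\log S$. From $\E S^{-u}=\Gamma(1+u/\alpha)/\Gamma(1+u)$ for $u>-\alpha$ we see that $\log S$ has all moments. Its mean is $\gamma_E(\alpha^{-1}-1)$, with Euler's constant $\gamma_E$, and its variance is $\pi^2(\alpha^{-2}-1)/6$. Matching the sample variance and the sample mean gives $\hat\alpha-\alpha=O_\P(n^{-1/2})$ and $\hat c-c=O_\P(n^{-1/2}\log n)$. \qed

\subsubsection{Proof of Lemma \ref{lemaux}}

For (i), note that $M_{j+1}\ge2M_j$ and $1<p<2$. Summing two geometric series gives
\[
\sum_{j\ge1}M_j^p\phi(b/M_j)\le2|b|\sum_{M_j\le|b|}M_j^{p-1}+b^2\sum_{M_j>|b|}M_j^{p-2}\le C|b|^p .
\]
Now use $\E|B|^p\le2^p$. The series $\sum_jM_j^pe^{-2j}$ converges because $2^p<e^2$.

For (ii), the function $\phi$ is convex, $\phi(u)\ge\one\{|u|>1\}$, and $\phi(su)\le(1+s)^2\phi(u)$ for $s\ge0$. Given $Z$, the ratio $v_{il}/x_{il}$ is a convex combination of independent copies of $B$. Jensen's inequality and $M_j\le3M_{j-1}$ therefore give, for every $l$,
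\[
\P\big(|v_{il}|>M_{j-1}/8\mid Z\big)\le\E\big[\phi(8v_{il}/M_{j-1})\mid Z\big]\le C(1+x_{il})^2\,\E\,\phi(B/M_j).
\]
We apply this to $(i,j)$ and to $(i',j+1)$. In the second case $x_{i',j+1}=4x_{i',j-1}$, so the factor $e^{-x_{i',j-1}}$ absorbs $(1+x_{i',j+1})^2$. Finally, $(U_i,U_{i'})$ is independent of $x_{ij}$, and (\ref{subg}) gives
\[
\P\big(\theta_{j+1}|U_i|>M_{j-1}/8\big)=\P\big(\sqrt n|U_i|>2\Lambda\sqrt j\big)\le2e^{-2j},
\]
and the same for $U_{i'}$. This proves (ii).

For (iii), write $x=x_{ij}$, $m=m_{ij}$ and $t=t_j\le2$. Then $x$ has the law of $t^{1/\alpha}S$, whence
\[
\E\big[xe^{-x/2}\big]=\alpha2^{1-\alpha}t\,e^{-t2^{-\alpha}}\le Ct,\qquad \E x^{-\alpha}=\frac1{t\,\Gamma(1+\alpha)} .
\]
Since $x^{2-\alpha}\le x$ for $x\le1$, we have the pointwise bounds
\[
m(1+x)^2\le C\big(1+t^{-1}xe^{-x/2}\big),\qquad
\frac{m^2(1+x)^2}{\omega(x)}\le C\big(1+x^{-\alpha}+t^{-2}xe^{-x/2}\big).
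\]
Taking expectations completes the proof. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A\"it-Sahalia, Y. and J. Jacod (2012). Identifying the successive Blumenthal--Getoor indices of a discretely observed process. \emph{Ann. Statist.} 40, 1430--1464.

Beran, R. and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.} 20, 1970--1984.

Cherapanamjeri, Y., N. Tripuraneni, P. L. Bartlett and M. I. Jordan (2020). Optimal mean estimation without a variance. arXiv:2011.12433.

Devroye, L., M. Lerasle, G. Lugosi and R. I. Oliveira (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 607--617.

Holzmann, H. and A. Meister (2020). Rate-optimal nonparametric estimation for random coefficient regression models. \emph{Bernoulli} 26, 2790--2814.

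Ikeda, N. and S. Watanabe (1989). \emph{Stochastic Differential Equations and Diffusion Processes} (2nd ed.). North-Holland.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.

Jacod, J. and M. Rei\ss{} (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Ann. Statist.} 42, 1131--1144.

Li, J., V. Todorov and G. Tauchen (2017). Jump regressions. \emph{Econometrica} 85, 173--195.

Mansuy, R. and M. Yor (2005). Harnesses, L\'evy bridges and Monsieur Jourdain. \emph{Stochastic Process. Appl.} 115, 329--338.

Tajdini, A., J. C. H. Lee, J. Scarlett and K. Jamieson (2026). Optimal linear regression without a variance. arXiv:2611.27983.

Todorov, V. and T. Bollerslev (2010). Jumps and betas: a new framework for disentangling and estimating systematic risks. \emph{J. Econometrics} 157, 220--235.

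Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vetter, M. and F. Yu (2026). Jump regression revisited. arXiv:2609.39061.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} 6, 523--531.

\endgroup
\end{document}
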